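# Nonlinear approximation with hilbertian dictionaries. A short proof of the direct estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gribonval and Nielsen proved that an $\ell^p_1$-hilbertian dictionary in a Banach space, $1<p<\infty$, satisfies a Jackson estimate for thresholding with exponent $\alpha=1/\tau-1/p$, for all $0<\tau<p$ and $0<q\le\infty$. They also proved that, up to endpoints, such estimates characterize the hilbertian property. We give a short, self-contained proof of both statements, with an explicit constant in the first. Finite sums are handled by comparing the tail at rank $m$ with the tail at rank $2m$, and their limits by a diagonal extraction.

*Key Words:* Redundant dictionaries, $m$-term approximation, thresholding, Jackson inequality, hilbertian property

## INTRODUCTION

Consider a sequence $\mathcal D=\{g_k\}_{k\ge1}$ of unit vectors in a Banach space $X$. Such a sequence is a **dictionary**; no independence is assumed. Our subject is the main result of Gribonval and Nielsen [GN04, Theorems 3.1 and 3.2], which determines when sparsity with respect to $\mathcal D$ guarantees a rate of approximation by thresholding.

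Their proof has three parts:

1. Each sparse element is represented by an infinite Lorentz sequence, using an embedding into a reflexive sequence space and weak compactness there.
2. A quoted estimate for $m$-term approximation in $\ell^p_1$, of the type found in [Ste55, DT96], is applied to this sequence.
3. The converse goes through a characterization of hilbertian dictionaries, proved with extreme points and dyadic summation.

We use none of these results. We estimate only finite sums, where every quantity is finite and a one-step recursion suffices. We then pass to the limit in the approximation errors themselves. The converse is read off from the definitions. The only tool from Banach space theory is the weak lower semicontinuity of the norm.

Section 1 fixes the notation. Section 2 contains the two theorems and their proofs, and indicates where the ideas come from. Section 3 examines the role of the assumption $p>1$.

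## 1. APPROXIMATION CLASSES

Throughout, $0<\alpha,\tau<\infty$, $0<q\le\infty$ and $s:=\min(1,q)$. For a nonnegative sequence $x=\{x_m\}_{m\ge1}$ put

$$
[x]_{\alpha,q}:=\Big(\sum_{m\ge1}\frac{(m^\alpha x_m)^q}{m}\Big)^{1/q},\qquad [x]_{\alpha,\infty}:=\sup_{m\ge1}m^\alpha x_m .
$$

We write $[x]$ for $[x]_{\alpha,q}$. This functional is monotone and homogeneous, and

$$
x_1\le[x],\qquad [x+y]^s\le[x]^s+[y]^s,\qquad [\liminf_n x^n]\le\liminf_n\,[x^n]. \tag{1}
$$

The last inequality is Fatou's lemma.

### 1.1. Thresholding, Chebyshev and best $m$-term approximation

Call a formal series $\sum_k c_kg_{\pi_k}$ **ordered** if $\pi:\mathbb N\to\mathbb N$ is injective and $\{|c_k|\}$ is nonincreasing. Let $f_m$ denote the sum of its first $m$ terms. For $f\in X$, set

$$
\begin{aligned}
\|f\|_{\mathcal T^\alpha_q}&:=\|f\|_X+\inf_{\text{ordered series}}\big[\{\|f-f_m\|_X\}_m\big],\\
\|f\|_{\mathcal C^\alpha_q}&:=\|f\|_X+\inf_{\pi\text{ injective}}\big[\{\operatorname{dist}(f,\operatorname{span}(g_{\pi_1},\dots,g_{\pi_m}))\}_m\big],\\
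\|f\|_{\mathcal A^\alpha_q}&:=\|f\|_X+\big[\{\sigma_m(f)\}_m\big],
\end{aligned}
$$

where $\sigma_m(f)$ is the distance from $f$ to the combinations of at most $m$ elements of $\mathcal D$. Each class consists of the $f$ for which its functional is finite. Comparing the errors for each $m$ gives

$$
\|f\|_X\le\|f\|_{\mathcal A^\alpha_q}\le\|f\|_{\mathcal C^\alpha_q}\le\|f\|_{\mathcal T^\alpha_q}. \tag{2}
$$

### 1.2. Smoothness classes

The Lorentz quasi-norm of a null sequence $c$ is $\|c\|_{\ell^\tau_q}:=[c^\star]_{1/\tau,q}$, where $c^\star$ is the nonincreasing rearrangement of $\{|c_k|\}$. Replacing it by an equivalent norm, as [GN04] does when $1<\tau<q$, affects only constants.

Let $|f|_{\mathcal K^\tau_q}$ be the infimum of the numbers $M$ such that $f$ is a limit in $X$ of finite sums $\sum c_kg_k$ with $\|c\|_{\ell^\tau_q}\le M$. The class $\mathcal K^\tau_q$ is the set where this is finite. For any of the three approximation classes $W$, the notation $\mathcal K^\tau_q\hookrightarrow W$ means that $\|f\|_W\le C|f|_{\mathcal K^\tau_q}$ for some $C$ and all $f\in\mathcal K^\tau_q$.

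*Remark 1.1.* The term $\|f\|_X$ is part of the embedding, as it is in estimate (33) and in the proof of Theorem 3.1 of [GN04]. The converse below would be false without it. For $X=\mathbb C$ and $g_k=e^{i/k}$, one term represents every $f$ exactly, yet $|g_1+\dots+g_n|\ge n\cos1$.

## 2. HILBERTIAN DICTIONARIES

**Definition 2.1.** The dictionary is **$\ell^p_1$-hilbertian** with constant $H$ if, for each $c\in\ell^p_1$, the series $\sum_kc_kg_k$ converges in $X$ and its sum has norm at most $H\|c\|_{\ell^p_1}$.

The following are Theorems 3.1 and 3.2 of [GN04]. The constant in (3) is a by-product of our argument.

**Theorem 2.1** (Gribonval–Nielsen). *For a dictionary $\mathcal D$ in a Banach space and $p>1$, the four conditions below are equivalent. In the first three, the embedding is required for all $0<\tau<p$, $0<q\le\infty$ and $0<\alpha<1/\tau-1/p$.*

*(i) $\mathcal K^\tau_q\hookrightarrow\mathcal T^\alpha_q$.*

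*(ii) $\mathcal K^\tau_q\hookrightarrow\mathcal C^\alpha_q$.*

*(iii) $\mathcal K^\tau_q\hookrightarrow\mathcal A^\alpha_q$.*

*(iv) $\mathcal D$ is $\ell^\tau_1$-hilbertian for every $0<\tau<p$.*

**Theorem 2.2** (Gribonval–Nielsen). *Let $1<p<\infty$, and let $\mathcal D$ be $\ell^p_1$-hilbertian with constant $H$. If $0<\tau<p$, $0<q\le\infty$ and $\alpha=1/\tau-1/p$, then every $f\in\mathcal K^\tau_q$ satisfies*

$$
\|f\|_{\mathcal T^\alpha_q}\le 2pH\,C_{\alpha,q}\,|f|_{\mathcal K^\tau_q},\qquad C_{\alpha,q}:=(1-2^{-\alpha s/2})^{-1/s}. \tag{3}
$$

Since $\sum_{k\le n}k^{1/p-1}\le pn^{1/p}$, the hypothesis of Theorem 2.2 gives, with $B=pH$,

$$
\Big\|\sum_{k\in I}c_kg_k\Big\|_X\le B\,|I|^{1/p}\max_{k\in I}|c_k|\qquad\text{for all finite }I\subset\mathbb N. \tag{4}
$$

This is the only form in which we use that hypothesis. We need one lemma for finite sums and one for their limits.

### 2.1. Finite sums

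Any finite combination of elements of $\mathcal D$ becomes an ordered series once we sort its terms and append zero multiples of unused elements. To such a **finite ordered sum** $\sum_kc_kg_{\pi_k}$ we attach its **tail sequence**

$$
r_m:=\max_{l\ge m}\Big\|\sum_{k\ge l}c_kg_{\pi_k}\Big\|_X,\qquad m\ge1.
$$

This sequence is nonincreasing and eventually zero.

**Lemma 2.1.** *Assume (4), and let $\alpha=1/\tau-1/p>0$. Then every finite ordered sum satisfies $[r]\le B\,C_{\alpha,q}\|c\|_{\ell^\tau_q}$.*

*Proof.* A tail starting at $l\in[m,2m)$ differs from the tail starting at $2m$ by at most $m$ terms, whose coefficients have modulus at most $|c_m|$. Hence (4) gives

$$
r_m\le Bm^{1/p}|c_m|+r_{2m}. \tag{5}
$$

Put $r'_m:=r_{2m}$. We claim that $[r']\le2^{-\alpha/2}[r]$. This is immediate for $q=\infty$. For $q<\infty$, group the terms of index $2m-1$ and $2m$, and use $r_{2m-1}\ge r_{2m}$:

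$$
[r]^q\ge\sum_{m\ge1}\frac{m^{\alpha q}+(2m)^{\alpha q}}{2m}\,r_{2m}^q=\frac{1+2^{\alpha q}}2\,[r']^q\ge2^{\alpha q/2}[r']^q .
$$

Since $\alpha+1/p=1/\tau$, we have $[\{m^{1/p}|c_m|\}_m]=\|c\|_{\ell^\tau_q}$. So (1) and (5) yield

$$
[r]^s\le\big(B\|c\|_{\ell^\tau_q}\big)^s+2^{-\alpha s/2}[r]^s .
$$

The last term is finite and can be moved to the left. □

*Remark 2.1.* Lemma 2.1 is an inequality of Hardy type, and we claim no novelty for its statement. The block estimate in (5) appears in [GN04, Proposition 3.1]. For unconditional bases, Garrigós, Hernández and de Natividade [GHN09, Theorem 3.1] sum it over all dyadic scales, then apply Minkowski's inequality and equivalent dyadic norms. Berasategui, Berná and García [BBG24, Lemma 3.7] extend that argument to more general bases, starting from finite sums. We use a single scale and absorb the remainder, which is a standard device. The link between dilations and Hardy's inequality is classical, see Boyd [Boy67].

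### 2.2. Limits of finite sums

**Lemma 2.2.** *Assume that $g_k\to0$ weakly. Let $f$ be the limit in $X$ of finite ordered sums $f^n=\sum_kc^n_kg_{\pi^n_k}$ with uniformly bounded coefficients, whose tail sequences satisfy $[r^n]\le R$. Then $\|f\|_{\mathcal T^\alpha_q}\le2R$.*

*Proof.* By a diagonal extraction we may assume that, for every $k$,

$$
c^n_k\to c_k\qquad\text{and}\qquad\pi^n_k\to\pi_k\in\mathbb N\cup\{\infty\}.
$$

Set $g_\infty:=0$. Then $c^n_kg_{\pi^n_k}\to c_kg_{\pi_k}$ weakly for every $k$. Since the norm is weakly lower semicontinuous,

$$
\Big\|f-\sum_{k<l}c_kg_{\pi_k}\Big\|_X\le r_m:=\liminf_n r^n_m\qquad\text{whenever }l\ge m\ge1. \tag{6}
$$

By (1), $[r]\le R$.

The sequence $\{|c_k|\}$ is nonincreasing, and the finite $\pi_k$ are distinct because each $\pi^n$ is injective. Delete the terms with $\pi_k=\infty$, all of which are zero. If only finitely many terms remain, append zero multiples of unused elements. The result is an ordered series.

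Its partial sum $f_m$ equals $\sum_{k<l}c_kg_{\pi_k}$ for some $l>m$, so $\|f-f_m\|_X\le r_m$ by (6). The case $l=m=1$ of (6) gives $\|f\|_X\le r_1$. Thus $\|f\|_{\mathcal T^\alpha_q}\le r_1+[r]\le2R$. □

*Remark 2.2.* Sorting the coefficients before extracting a subsequence is an idea from wavelet profile decompositions, see Jaffard [Jaf99] and Bahouri, Cohen and Koch [BCK11, Section 2]. Here it replaces the representation lemma [GN04, Lemma 3.1].

### 2.3. Proofs of the theorems

*Proof of Theorem 2.2.* First, $g_k\to0$ weakly. Indeed, let $\varphi\in X^*$ and $\delta>0$, and suppose that $|\varphi(g_k)|\ge\delta$ for all $k$ in a finite set $I$. Applying (4) with unimodular $c_k$ such that $c_k\varphi(g_k)=|\varphi(g_k)|$ gives

$$
\delta|I|\le B\|\varphi\|\,|I|^{1/p}.
$$

As $p>1$, this bounds $|I|$, so $\varphi(g_k)\to0$.

Now let $M>|f|_{\mathcal K^\tau_q}$. Then $f$ is a limit of finite ordered sums with $\|c^n\|_{\ell^\tau_q}\le M$, and in particular $|c^n_k|\le M$. By Lemma 2.1, we may apply Lemma 2.2 with $R=pHC_{\alpha,q}M$. Letting $M$ decrease to $|f|_{\mathcal K^\tau_q}$ gives (3). □

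*Proof of Theorem 2.1.* The implications (i)⇒(ii)⇒(iii) follow from (2).

(iii)⇒(iv). Fix $\tau<p$, and use (iii) with $q=1$ and any admissible $\alpha$. For a finite sum $f=\sum c_kg_k$,

$$
\|f\|_X\le\|f\|_{\mathcal A^\alpha_1}\le C|f|_{\mathcal K^\tau_1}\le C\|c\|_{\ell^\tau_1}.
$$

For general $c\in\ell^\tau_1$, dominated convergence gives $\|\{c_k\}_{k>n}\|_{\ell^\tau_1}\to0$. The partial sums of $\sum c_kg_k$ therefore form a Cauchy sequence, and the bound passes to the limit.

(iv)⇒(i). Given $\tau,q,\alpha$, choose $p_0\in(1,p)$ with $\alpha_0:=1/\tau-1/p_0\ge\alpha$. By (iv), Theorem 2.2 applies with $p_0$ in place of $p$. Hence $\|f\|_{\mathcal T^\alpha_q}\le\|f\|_{\mathcal T^{\alpha_0}_q}\le C|f|_{\mathcal K^\tau_q}$. □

*Remark 2.3.* The proof of Theorem 2.2 also provides a sparse representation to which the thresholding is applied. The ordered series constructed there converges to $f$, because $r$ is nonincreasing and $[r]<\infty$. Its coefficients have $\ell^\tau_q$ quasi-norm at most $M$. This follows from Fatou's lemma, since deleting terms from a nonincreasing sequence can only lower its entries.

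## 3. THE CASE $p=1$

Every dictionary satisfies (4) with $p=B=1$, and we used $p>1$ in Theorem 2.2 only to show that $g_k\to0$ weakly. The two lemmas therefore give $\mathcal K^\tau_q\hookrightarrow\mathcal T^{1/\tau-1}_q$, for $0<\tau<1$ and $0<q\le\infty$, whenever the dictionary is weakly null.

Gribonval and Nielsen expected that their estimate would not extend to $p=1$ for arbitrary dictionaries [GN04, Remark 3.3]. The following example confirms this.

**Example 3.1.** Let $\{e_k\}_{k\ge0}$ be an orthonormal basis of a Hilbert space, and let $g_k$ be the normalization of $e_0+e_k/k$ for $k\ge1$. Since $g_k\to e_0$, the vector $e_0$ belongs to every $\mathcal K^\tau_q$.

Consider any ordered series. If $c_1=0$, all its partial sums vanish and the error $\|e_0-f_m\|$ equals $1$. Otherwise,

$$
\|e_0-f_m\|\ge|c_1\langle g_{\pi_1},e_{\pi_1}\rangle|>0\qquad\text{for all }m\ge1.
$$

In both cases the errors stay away from zero, so $e_0$ belongs to no $\mathcal T^\alpha_q$.

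## 4. CONCLUSION

The direct estimate of Gribonval and Nielsen follows from two consequences of (4). The recursion (5) gives the rate for finite sums, and weak convergence of the dictionary to zero carries that rate over to their limits. No duality, embedding or interpolation theorem for Lorentz spaces is needed, and redundancy costs only the deletion of some zero terms.

## REFERENCES

[BBG24] M. Berasategui, P. M. Berná, and A. García. Approximation spaces, greedy classes and Lorentz spaces. arXiv:2411.13678, 2024.

[BCK11] H. Bahouri, A. Cohen, and G. Koch. A general wavelet-based profile decomposition in the critical embedding of function spaces. *Confluentes Math.*, 3(3), 2011. arXiv:1103.2468.

[Boy67] D. W. Boyd. The Hilbert transform on rearrangement-invariant spaces. *Canad. J. Math.*, 19:599–616, 1967.

[DT96] R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 5:173–187, 1996.

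[GHN09] G. Garrigós, E. Hernández, and M. de Natividade. Democracy functions and optimal embeddings for approximation spaces. arXiv:0911.4900, 2009.

[GN04] R. Gribonval and M. Nielsen. Nonlinear approximation with dictionaries. I. Direct estimates. *J. Fourier Anal. Appl.*, 10(1):51–71, 2004. Statement numbers and the description of the proof refer to IMI Preprint 2002:03, University of South Carolina.

[Jaf99] S. Jaffard. Analysis of the lack of compactness in the critical Sobolev embeddings. *J. Funct. Anal.*, 161:384–396, 1999.

[Ste55] S. B. Stechkin. On absolute convergence of orthogonal series. *Dokl. Akad. Nauk SSSR*, 102:37–40, 1955.
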